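\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ki}{\mathcal{K}_\infty}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\begin{abstract}
Lavaei, Soudjani and Zamani (2020) state that, under a small-gain condition, a weighted maximum of stochastic pseudo-simulation functions of $N$ switched subsystems is a stochastic simulation function of their network. This theorem cannot be proved at full strength. We show that it fails for two uncoupled subsystems with independent noises, and that the error bound derived from it fails too. We then give a short proof of a corrected theorem. If the subsystem inequalities hold in $L^q$, the small-gain condition holds, and (for $q<\infty$) each inverse weight is concave, then the network inequality holds with an extra factor $N^{1/q}$. This factor cannot be lowered. For $q=\infty$ it disappears, and the output error is bounded almost surely for as long as the trajectories stay in the quantized region. This case includes the additive-noise systems that the same authors treat by matrix inequalities. Their other three theorems, on probabilistic closeness and on abstraction under dwell-time, are proved here at full strength by shorter, self-contained arguments.
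\end{abstract}

\title[Compositional Abstraction of Stochastic Switched Systems]{Compositional Abstraction of Stochastic Switched Systems: A Counterexample, a Corrected Theorem, and Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

{\bf Motivations.} The size of a finite abstraction grows exponentially with the dimension of the system. For a large network one therefore abstracts each subsystem separately, and needs a theorem that turns the subsystem errors into an error bound for the network.

Lavaei, Soudjani and Zamani~\cite{LSZ20} develop such a method for stochastic switched systems. It rests on four theorems, which we number as in the arXiv version. Theorems~5.4 and~5.8 construct pseudo-simulation functions for subsystems under a dwell-time condition. Theorem~4.4, the main compositionality result, combines these into a simulation function for the network. Theorem~3.5 turns a simulation function into a bound on the probability of a large output error. The resulting bound does not depend on the number $N$ of subsystems.

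{\bf Contributions.} We do not give a simpler proof of \cite[Theorem~4.4]{LSZ20} as stated, because \emph{that statement is false}. Its proof bounds the expectation of a maximum by the maximum of the expectations. Proposition~\ref{prop:false} refutes both the statement and the resulting error bound.

Theorem~\ref{thm:comp} replaces it. The subsystem inequalities are measured in $L^q$, and the network inequality loses a sharp factor $N^{1/q}$. For $q<\infty$ we require each inverse weight to be concave. For $q=\infty$ there is no loss and no concavity requirement, and the conclusion of \cite[Theorem~4.4]{LSZ20} holds after a common rescaling of the weights. The functions built from the matrix inequalities of \cite{LSZ20} fall under $q=\infty$. For them, the passage from the matrix inequalities and the small-gain condition to the network error needs no expectations at all.

We prove the other three theorems at full strength.
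\begin{itemize}
\item The proofs of \cite[Theorems~5.4 and~5.8]{LSZ20} each estimate an expectation in three switching scenarios and then import a conversion from sums to maxima. Here a single pointwise comparison, \eqref{eq:key}, replaces the six computations, and the conversion takes one line. The required dwell-time also drops by one step.
\item The proof of \cite[Theorem~3.5]{LSZ20} imports a two-case supermartingale estimate. Here a one-step induction gives a single bound that implies both cases.
\end{itemize}

{\bf Recent Works.} The closest work is by Swikir and Zamani~\cite[Theorems~9 and~15]{SZ19}, who treat deterministic switched networks with the same functions and the same dwell-time condition as \cite{LSZ20}. Our case $q=\infty$ is that deterministic small-gain reasoning applied along sample paths, and we claim no novelty for it as a technique. Weighted maxima are standard in small-gain theory~\cite{DRW10}, and abstractions with a dwell-time counter appear in~\cite{GPT10}. The product form of the probability bound is due to Kushner~\cite{Kus67}.

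The cancellation of a shared additive noise is used in \cite{HSA17,LSZ19}. In \cite[Theorem~4.3]{LSZ19} failure probabilities compose as $1-\prod_i(1-\delta_i)$, which is also the behavior of our counterexample. Moment bounds for a different notion of composition are studied in~\cite{SSSJS26}. The $L^q$ bound for a maximum and the solution of Schr\"oder's equation used below are classical. We know of no earlier correction of \cite[Theorem~4.4]{LSZ20}.

\section{Discrete-Time Stochastic Switched Systems}

\subsection{Notation}
We write $\|\cdot\|$ for the maximum norm of a vector, $\|\cdot\|_2$ for the spectral norm of a matrix, and $t_+=\max\{t,0\}$. For a random variable $Z\ge0$, $\|Z\|_{L^q}=(\EE Z^q)^{1/q}$ if $1\le q<\infty$, and $\|Z\|_{L^\infty}$ is its essential supremum. We set $1/\infty=0$ and $0^0=1$. The class $\Ki$ consists of the increasing bijections of $\R_{\ge0}$. All sets and maps are Borel.

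\subsection{Global Markov Decision Processes}
A switched system has a state set $X\subseteq\R^n$, an internal input set $W\subseteq\R^{\bar p}$, a finite set of modes $P$, and dynamics
\[
x'=f_p(x,w,\varsigma)\in X,\qquad y=h(x).
\]
A prime marks the next time step, and the noise $\varsigma$ is i.i.d.\ in time. As in \cite{LSZ20}, $\|h(x)-h(\tilde x)\|\le\mathcal L(\|x-\tilde x\|)$ for some $\mathcal L\in\Ki$.

An integer dwell-time $k_d\ge1$ is enforced by a counter $l\in\{0,\dots,k_d-1\}$. The global Markov decision process has state $(x,p,l)$, and its admissible moves are
\begin{equation}\label{eq:moves}
p'=p,\ \ l'=\min\{l+1,k_d-1\},\qquad\text{or}\qquad p'\neq p,\ \ l+1=k_d,\ \ l'=0 .
\end{equation}
A controller selects the moves without knowledge of future noise. One may allow or forbid dependence of the move on the current noise. Our proofs work under either convention, provided it is also used in Definition~\ref{def:sf}.

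\subsection{Finite Markov Decision Processes}
Let $\hat X\subseteq X$ and $\hat W\subseteq W$ be sets of representatives of partitions of $X$ and $W$. Let $\Pi_x$ send each state to its representative, with $\|\Pi_x(x)-x\|\le\bar\delta$. The abstraction is
\[
\hat x'=\Pi_x(f_p(\hat x,\hat w,\varsigma)),\qquad \hat y=h(\hat x).
\]
It shares the noise, the mode and the counter with the concrete system. It is finite if both partitions are finite.

\begin{remark}\label{rem:trunc}
Our positive results do not use finiteness, so $X=\R^n$ with a lattice $\hat X$ is allowed. In \cite{LSZ20} the complement of a compact region is collapsed to an absorbing state, which is then left out of the notation. The truncated pair of systems agrees with the untruncated pair until one of the two trajectories leaves the region. For the truncated pair, all trajectory bounds below refer to the times before that exit.
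\end{remark}

\section{Stochastic Pseudo-Simulation and Simulation Functions}

Let $V\ge0$ be a real-valued function of $(x,\hat x,p,l)$. We write $V'$ for its random value after one step from a given state, and $V_0$ for its initial value.

\begin{definition}\label{def:sf}
Let $1\le q\le\infty$. We call $V$ a \emph{stochastic pseudo-simulation function (SPSF) of order $q$} if there are $\alpha\in\Ki$, $\kappa\in(0,1)$, $\rho\in\Ki\cup\{0\}$ and $\psi\ge0$ such that
\begin{align}
\alpha(\|y-\hat y\|)&\le V,\label{eq:low}\\
\|V'\|_{L^q}&\le\max\{\kappa V,\ \rho(\|w-\hat w\|),\ \psi\}\label{eq:step}
\end{align}
for all states, internal inputs and admissible moves. For systems without internal inputs the term with $\rho$ is omitted, and $V$ is a \emph{stochastic simulation function (SSF) of order $q$}.
\end{definition}

Order $1$ gives \cite[Definitions~3.1 and~3.2]{LSZ20}, and is meant when no order is named. Every order implies order $1$ with the same constants.

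\begin{theorem}\label{thm:close}
If $V$ is an SSF, then for every controller, $\varepsilon>0$ and $T\in\N$, conditionally on the initial state,
\begin{equation}\label{eq:close}
\PP\Big\{\max_{0\le k\le T}\|y(k)-\hat y(k)\|\ge\varepsilon\Big\}\le 1-(1-v)_+(1-s)_+^T,
\end{equation}
where $v=V_0/\alpha(\varepsilon)$ and $s=\psi/\alpha(\varepsilon)$. The right side is at most
\begin{equation}\label{eq:old}
\begin{cases}
1-(1-v)(1-s)^T&\text{if }s\le\kappa,\\
v(1-\kappa)^T+\frac{s}{\kappa}\big(1-(1-\kappa)^T\big)&\text{if }s>\kappa,
\end{cases}
\end{equation}
which is the bound of \cite[Theorem~3.5]{LSZ20}.
\end{theorem}

This theorem and the later numbered results are proved in the Appendix.

\section{Compositional Abstractions for Interconnected Switched Systems}

\subsection{Interconnected Systems}
Consider $N$ subsystems with outputs $y_i=[y_{i1};\dots;y_{iN}]$ and internal inputs $w_i=(w_{ij})_{j\ne i}$. The network is defined by $w_{ij}=y_{ji}$, and its output is $y=[y_{11};\dots;y_{NN}]$. In the abstract network, $\hat w_{ij}$ is a quantization of $\hat y_{ji}$ with $\|\hat w_{ij}-\hat y_{ji}\|\le\bar\mu_i$. The vector of all noises is i.i.d.\ in time. Subsystem $i$ has an SPSF $V_i$ with data $\alpha_i,\kappa_i,\rho_i,\psi_i$.

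\begin{assumption}\label{as:sg}
There are $\sigma_1,\dots,\sigma_N,\bar\lambda\in\Ki$, with $\bar\lambda-\id\in\Ki$, such that the gains $\kappa_{ii}=\kappa_i\,\id$ and $\kappa_{ij}=\rho_i\circ\bar\lambda\circ\alpha_j^{-1}$ for $j\neq i$ satisfy
\[
\Gamma(t):=\max_{i,j}\ \sigma_i^{-1}\circ\kappa_{ij}\circ\sigma_j(t)<t\qquad\text{for all }t>0.
\]
\end{assumption}

In \cite[Assumption~1]{LSZ20}, the weights $\sigma_i$ satisfy this inequality for the larger off-diagonal gains $(\id+\tilde\delta_f)\circ\kappa_{ij}$, where $\tilde\delta_f\in\Ki$. They are obtained there from the requirement that these gains compose to less than $\id$ along every cycle. That assumption therefore implies ours, with the same weights. Put $\eta_i=\rho_i\circ\bar\lambda\circ(\bar\lambda-\id)^{-1}(\bar\mu_i)$ and
\begin{equation}\label{eq:V}
V=\max_i\sigma_i^{-1}(V_i),\qquad
\alpha=\min_i\sigma_i^{-1}\circ\alpha_i,\qquad
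\psi=\max_i\sigma_i^{-1}(\max\{\eta_i,\psi_i\}).
\end{equation}

\subsection{Failure of the Original Statement}
The assertion of \cite[Theorem~4.4]{LSZ20} is that $V$ is an SSF whenever the $V_i$ are SPSFs for finite abstractions, \cite[Assumption~1]{LSZ20} holds, and $\max_i\sigma_i^{-1}$ is concave. The proof there gives the function $\alpha$ of \eqref{eq:V} and the constant
\[
\psi_*=\max_i\sigma_i^{-1}\circ(\id+\tilde\delta_f^{-1})(\eta_i+\psi_i)\ \ge\ \psi .
\]
If $V$ is bounded, the bare assertion holds trivially with the constant $\sup V$, and all its content lies in the value $\psi_*$. We refute both the bare assertion and, for bounded $V$, the value $\psi_*$.

\begin{proposition}\label{prop:false}
Let $N\ge2$. There are networks of each of the following two kinds. They consist of $N$ uncoupled subsystems with $X_i=[0,1]$, independent noises and finite abstractions. They satisfy all hypotheses of \cite[Theorem~4.4]{LSZ20}, with $\sigma_i=\alpha_i=\id$ and $\psi_*=0$.
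\begin{enumerate}
\item[(a)] $V$ is not an SSF for any choice of constants.
\item[(b)] $V_i=|x_i-\hat x_i|$ and $\bar\delta=2^{-m}$, for any prescribed integer $m\ge0$. For an initial state with $\hat x(0)=\Pi_x(x(0))$ and $V_0=2^{-m-1}$,
\[
\PP\{\|y(m+1)-\hat y(m+1)\|\ge1\}=1-\big(1-(2/5)^{m+1}\big)^N .
\]
\end{enumerate}
\end{proposition}

With $\psi_*=0$, formula \eqref{eq:old} would bound the probability in (b) by $2^{-m-1}$. For $N=2$ and $m=0$ this reads $16/25\le1/2$. For every $m$, the true probability tends to $1$ as $N\to\infty$.

\subsection{The Corrected Compositionality Result}

\begin{theorem}\label{thm:comp}
Let each $V_i$ be an SPSF of order $q\in[1,\infty]$, and let Assumption~\ref{as:sg} hold. If $q<\infty$, suppose also that each $\sigma_i^{-1}$ is concave. Then $V,\alpha,\psi$ in \eqref{eq:V} satisfy \eqref{eq:low} and
\begin{equation}\label{eq:comp}
\|V'\|_{L^q}\le N^{1/q}\max\{\Gamma(V),\psi\}.
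\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] If $\Gamma\le\kappa\,\id$ with $N^{1/q}\kappa<1$, then $V$ is an SSF of order $q$ with constants $N^{1/q}\kappa$ and $N^{1/q}\psi$.
\item[(ii)] If $q=\infty$, then for every controller, almost surely,
\begin{equation}\label{eq:sure}
\sup_{k\ge0}\|y(k)-\hat y(k)\|\le\alpha^{-1}(\max\{V_0,\psi\}).
\end{equation}
\item[(iii)] If $q=\infty$, then for some $\phi\in\Ki$ the function $\phi\circ V$ is an SSF of order $\infty$ with constants $1/2$ and $\phi(\psi)$. It is the maximum in \eqref{eq:V} for the weights $\sigma_i\circ\phi^{-1}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The factor $N^{1/q}$ in \eqref{eq:comp} is optimal, even for independent noises. For $q<\infty$, take uncoupled subsystems $x_i'=\min\{1,\varsigma_ix_i\}$ on $[0,1]$, with $\hat X_i=\{0\}$, $V_i=x_i$ and $\sigma_i=\id$. Let $\varsigma_i$ equal $\kappa\theta^{-1/q}$ with probability $\theta$, and $0$ otherwise. Then $\rho_i=0$ and $\psi_i=0$ are admissible, so $\Gamma=\kappa\,\id$ and $\psi=0$. When all $x_i$ are equal and small enough,
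\[
\|V'\|_{L^q}=\Big(\frac{1-(1-\theta)^N}{\theta}\Big)^{1/q}\kappa V .
\]
The first factor tends to $N^{1/q}$ as $\theta\to0$.
\end{remark}

\begin{remark}
The rescaling in (iii) cannot be omitted, even for $N=1$ without noise. Take $x'=\min\{1,2x\}$ on $[0,1]$ and $\hat X=\{0\}$. Let $V_1=1/x$ for $x>0$ and $V_1=0$ at $0$, so that $V_1'\le\max\{V_1/2,1\}$. The concave function $\sigma_1^{-1}(t)=\ln(1+t)$ satisfies Assumption~\ref{as:sg}. But $V\to\infty$ and $V'/V\to1$ as $x\downarrow0$, so $V$ is not an SSF.
\end{remark}

\section{Construction of Stochastic Pseudo-Simulation Functions}

We return to a single subsystem. Both constructions use the following assumption and lemma.

\begin{assumption}\label{as:dw}
There are functions $V_p:X\times X\to\R_{\ge0}$ and $\underline\alpha_p\in\Ki$, and constants $\bar\kappa_p\in(0,1)$, $\mu\ge1$ and $\epsilon>1$, such that for all modes $p,\tilde p$ and states $x,\tilde x$,
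\[
\underline\alpha_p(\|x-\tilde x\|)\le V_p(x,\tilde x),\qquad V_{\tilde p}\le\mu V_p,\qquad k_d\ge\epsilon\,\frac{\ln\mu}{\ln(1/\bar\kappa_p)} .
\]
\end{assumption}

The dwell-time condition in \cite{LSZ20} has an additional $+1$ on the right.

\begin{lemma}\label{lem:dw}
Let Assumption~\ref{as:dw} hold and let $q\in[1,\infty]$. Suppose that every step in mode $p$ satisfies
\begin{equation}\label{eq:mode}
\|V_p(x',\hat x')\|_{L^q}\le\bar\kappa_pV_p(x,\hat x)+\bar\rho_p(\|w-\hat w\|)+c_p,
\end{equation}
with $\bar\rho_p\in\Ki\cup\{0\}$ and $c_p\ge0$. Then
\begin{equation}\label{eq:timer}
V(x,\hat x,p,l)=\bar\kappa_p^{-l/\epsilon}\,V_p(x,\hat x)
\end{equation}
is an SPSF of order $q$. Explicitly, put $\bar\kappa=\max_p\bar\kappa_p^{1-1/\epsilon}<1$, and choose $\kappa\in(\bar\kappa,1)$ and $K_1,K_2>0$ with $\bar\kappa/\kappa+1/K_1+1/K_2\le1$. The remaining data are
\[
\alpha=\min_p\underline\alpha_p\circ\mathcal L^{-1},\qquad
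\rho=K_1\max_p\bar\kappa_p^{-k_d/\epsilon}\bar\rho_p,\qquad
\psi=K_2\max_p\bar\kappa_p^{-k_d/\epsilon}c_p .
\]
\end{lemma}

\subsection{General Nonlinear Systems}

\begin{theorem}\label{thm:gen}
Let Assumption~\ref{as:dw} hold and let $q\in[1,\infty]$. Suppose there are $\bar\rho_p\in\Ki\cup\{0\}$ and $\gamma_p\in\Ki$ such that, for all modes and all arguments,
\begin{align}
\big\|V_p\big(f_p(x,w,\varsigma),f_p(\tilde x,\tilde w,\varsigma)\big)\big\|_{L^q}&\le\bar\kappa_pV_p(x,\tilde x)+\bar\rho_p(\|w-\tilde w\|),\label{eq:iss}\\
V_p(x,z)&\le V_p(x,\tilde z)+\gamma_p(\|z-\tilde z\|).\label{eq:tri}
\end{align}
Then \eqref{eq:timer} is an SPSF of order $q$.
\end{theorem}

For $q=1$, \eqref{eq:iss} is the incremental input-to-state stability inequality of \cite{LSZ20}, so this contains \cite[Theorem~5.4]{LSZ20}. Suppose that $f_p(x,w,\varsigma)=g_p(x,w)+r_p(\varsigma)$ and that $V_p(x,\tilde x)$ depends only on $x-\tilde x$. Then the variable in \eqref{eq:iss} is not random, and the hypothesis for $q=1$ already gives order $\infty$.

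\subsection{Systems with a Slope-Restricted Nonlinearity}
Now let
\[
f_p(x,w,\varsigma)=A_px+E_p\varphi_p(F_px)+B_p+D_pw+R_p\varsigma,\qquad h(x)=Cx,
\]
where the difference quotients of $\varphi_p:\R\to\R$ lie in $[0,\bar a_p]$, with $0<\bar a_p\le\infty$. The law of the noise is arbitrary.

\begin{theorem}\label{thm:lmi}
Let Assumption~\ref{as:dw} hold for $V_p(x,\tilde x)=(x-\tilde x)^TM_p(x-\tilde x)$, with $M_p\succ0$. Suppose that for each $p$ there is $\pi_p>0$ with
\begin{equation}\label{eq:lmi}
\begin{bmatrix}(1+2\pi_p)A_p^TM_pA_p&A_p^TM_pE_p\\E_p^TM_pA_p&(1+2\pi_p)E_p^TM_pE_p\end{bmatrix}
\preceq
\begin{bmatrix}\bar\kappa_pM_p&-F_p^T\\-F_p&2/\bar a_p\end{bmatrix}.
\end{equation}
Then \eqref{eq:timer} is an SPSF of order $\infty$.
\end{theorem}

For these $V_p$, suitable $\underline\alpha_p$ and $\mu$ always exist, so Assumption~\ref{as:dw} restricts only the dwell-time. Hence the theorem contains \cite[Theorem~5.8]{LSZ20}. By Theorem~\ref{thm:comp}, every network of such subsystems that satisfies Assumption~\ref{as:sg} obeys the almost sure bound \eqref{eq:sure}.

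\section{Case Study}

\subsection{Road Traffic Network}
The ring of cells in \cite[Section~6]{LSZ20} has dynamics $x_i'=0.39x_i+0.36w_i+b_{ip_i}+\varsigma_i$, with $w_i=x_{i-1}$, $y=x$ and $\bar\mu_i=0$. For every value of the noise, $e_i=x_i-\hat x_i$ satisfies
\[
|e_i'|\le0.39|e_i|+0.36|w_i-\hat w_i|+\bar\delta .
\]
We have $0.39/\sqrt{0.99}+0.36/\sqrt{0.72}+1/\sqrt{84.96}<1$. So $V_i=e_i^2$ is an SPSF of order $\infty$ with the data reported in \cite{LSZ20}: $\alpha_i(t)=t^2$, $\kappa_i=0.99$, $\rho_i(t)=0.72t^2$ and $\psi_i=84.96\,\bar\delta^2$. Assumption~\ref{as:sg} holds with $\sigma_i=\id$ and $\bar\lambda=1.1\,\id$.

If $\hat x(0)=\Pi_x(x(0))$, then \eqref{eq:sure} bounds the error by $9.22\,\bar\delta$, for any number of cells. For $0.01\le\bar\delta\le0.1$, \cite[Table~1]{LSZ20} guarantees an error of at most $1$ with probabilities between $97\%$ and $2\%$. Subject to Remark~\ref{rem:trunc}, these guarantees are valid, and each probability can be raised to one.

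\subsection{Fully Interconnected Network}
We do not recover the guarantee for the second example of \cite{LSZ20}, because the data reported there do not satisfy Definition~\ref{def:sf}. Each subsystem has $499$ neighbors with coupling $0.015$, and $\bar\delta=0.001$. Take $x_i=\hat x_i$, and let every entry of $w_i-\hat w_i$ be $0.1$. Then $\|x_i'-\hat x_i'\|\ge0.7475$, and the reported $\alpha_i(t)=0.2t^2$ forces $V_i'>0.11$. The reported $\rho_i(t)=0.19t^2$ and $\psi_i=2266\,\bar\delta^2$ make the right side of \eqref{eq:step} less than $0.003$.

\section{Discussion}
Three of the four theorems of \cite{LSZ20} hold as stated and have short direct proofs. The compositionality theorem is false, because bounds in expectation can lose a factor arbitrarily close to $N$ under a maximum. Bounds in $L^q$ lose at most $N^{1/q}$, and almost sure bounds lose nothing. For the additive-noise subsystems of Theorem~\ref{thm:lmi}, the small-gain condition therefore does give an error bound with no factor depending on $N$.

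\begin{thebibliography}{SSSJS26}

\bibitem[DRW10]{DRW10}
S.~Dashkovskiy, B.~S. R\"uffer, and F.~R. Wirth.
Small gain theorems for large scale systems and construction of ISS Lyapunov functions.
\emph{SIAM J. Control Optim.}, 48:4089--4118, 2010.

\bibitem[GPT10]{GPT10}
A.~Girard, G.~Pola, and P.~Tabuada.
Approximately bisimilar symbolic models for incrementally stable switched systems.
\emph{IEEE Trans. Automat. Control}, 55:116--126, 2010.

\bibitem[HSA17]{HSA17}
S.~Haesaert, S.~Soudjani, and A.~Abate.
Verification of general Markov decision processes by approximate similarity relations and policy refinement.
\emph{SIAM J. Control Optim.}, 55:2333--2367, 2017.

\bibitem[Kus67]{Kus67}
H.~J. Kushner.
\emph{Stochastic Stability and Control}.
Academic Press, 1967.

\bibitem[LSZ19]{LSZ19}
A.~Lavaei, S.~Soudjani, and M.~Zamani.
Compositional abstraction-based synthesis of general MDPs via approximate probabilistic relations.
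arXiv:1906.02930, 2019.

\bibitem[LSZ20]{LSZ20}
A.~Lavaei, S.~Soudjani, and M.~Zamani.
Compositional abstraction-based synthesis for networks of stochastic switched systems.
\emph{Automatica}, 114:108827, 2020. All statements quoted here are from arXiv:1912.11481.

\bibitem[SSSJS26]{SSSJS26}
S.~Saharsh, B.~A. Sadek, A.~Swikir, P.~Jagtap, and A.~Saoud.
Compositional approximately bisimilar abstractions of stochastic interconnected systems.
arXiv:2610.34895, 2026.

\bibitem[SZ19]{SZ19}
A.~Swikir and M.~Zamani.
Compositional abstractions of interconnected discrete-time switched systems.
In \emph{European Control Conference}, 2019. arXiv:2109.13599.

\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:close}]
Let $Z_k$ be the value of $V/\alpha(\varepsilon)$ at time $k$, and let $\mathcal F_k$ be the history up to that time. Put $G_k=\{Z_0,\dots,Z_k<1\}$ and $S_k=(1-Z_k)\mathbf 1_{G_k}$. Then $S_{k+1}=(1-Z_{k+1})_+\mathbf 1_{G_k}$, and $\EE[Z_{k+1}\mid\mathcal F_k]\le\max\{Z_k,s\}$ by \eqref{eq:step}. The function $t\mapsto(1-t)_+$ is convex and nonincreasing, so
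\[
\EE[S_{k+1}\mid\mathcal F_k]\ge\min\{1-Z_k,(1-s)_+\}\,\mathbf 1_{G_k}\ge(1-s)_+S_k .
\]
The last step holds because the minimum of two numbers in $[0,1]$ is at least their product. Hence $\PP(G_T)\ge\EE S_T\ge(1-v)_+(1-s)_+^T$. On $G_T$ all output errors up to time $T$ are less than $\varepsilon$, by \eqref{eq:low}. This proves \eqref{eq:close}.

The comparison with the first line of \eqref{eq:old} is immediate. Denote the right side of \eqref{eq:close} by $a_T$ and the second line of \eqref{eq:old} by $b_T$. Then $a_0\le b_0$ and
\[
a_{T+1}=(1-s)_+a_T+\min\{s,1\},\qquad b_{T+1}=(1-\kappa)b_T+s .
\]
For $s>\kappa$, induction gives $a_T\le b_T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Each subsystem has one mode, $k_d=1$, external output $x_i$, and zero internal inputs and outputs. The independent noises $\varsigma_i$ equal $2$ with probability $2/5$, and $0$ otherwise.

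In both examples we will have $|x_i-\hat x_i|\le V_i$ and $V_i'\le\varsigma_iV_i$. So $V_i$ is an SPSF with $\alpha_i=\id$, $\kappa_i=4/5$, $\rho_i=\id/2$ and $\psi_i=0$. With $\bar\lambda=1.1\,\id$ and $\tilde\delta_f=0.1\,\id$, the gains of \cite{LSZ20} are $0.8\,\id$ and $0.605\,\id$. The small-gain and concavity hypotheses therefore hold with $\sigma_i=\id$. Since $\bar\mu_i=0$, we get $\psi_*=0$.

(a) Let $x_i'=\varsigma_ix_i/4$ and $\hat X_i=\{0\}$. Put $V_i=1/x_i$ for $x_i>0$ and $V_i=0$ at $0$. Then $V_i'=\varsigma_iV_i$. At $x_1=\dots=x_N=1/t$, with $t\ge1$, we have $V=t$ and
\[
\EE V'=2\big(1-(3/5)^N\big)t\ge\tfrac{32}{25}\,t .
\]
For any $\kappa<1$ and any constant $c$, this exceeds $\max\{\kappa t,c\}$ once $t$ is large.

(b) Let $x_i'=\min\{1,\varsigma_ix_i\}$, and let $\Pi_x$ round down to a multiple of $2^{-m}$. The dynamics maps the grid into itself, so $\hat x_i'=\min\{1,\varsigma_i\hat x_i\}$ and $V_i'\le\varsigma_iV_i$. Start from $x_i(0)=2^{-m-1}$ and $\hat x_i(0)=0$. The abstraction stays at $0$. We have $x_i(m+1)=1$ if the first $m+1$ noises of subsystem $i$ all equal $2$, and $x_i(m+1)=0$ otherwise. Independence gives the formula.
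\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Fix a state and put $b=\max\{\Gamma(V),\psi\}$. Since $V_j\le\sigma_j(V)$, we have
\[
\|y_j-\hat y_j\|\le d_j:=\alpha_j^{-1}(\sigma_j(V)).
\]
This gives \eqref{eq:low}, because $\max_jd_j=\alpha^{-1}(V)$. For $j\neq i$, put $u=\max\{d_j,(\bar\lambda-\id)^{-1}(\bar\mu_i)\}$. Then
\[
\|w_{ij}-\hat w_{ij}\|\le d_j+\bar\mu_i\le u+(\bar\lambda-\id)(u)=\bar\lambda(u).
\]
Inserting this in \eqref{eq:step} gives
\[
\|V_i'\|_{L^q}\le\max\Big\{\max_j\kappa_{ij}(\sigma_j(V)),\ \eta_i,\ \psi_i\Big\}\le\sigma_i(b).
\]
If $q=\infty$ or $b=0$, then $V_i'\le\sigma_i(b)$ almost surely for every $i$. Thus $V'\le b$ almost surely, which gives \eqref{eq:comp}.

Otherwise, take a supporting line of the concave function $\sigma_i^{-1}$ at $\sigma_i(b)>0$. It gives $\sigma_i^{-1}(t)\le\beta_0+\beta_1t$, with $\beta_0,\beta_1\ge0$ and $\beta_0+\beta_1\sigma_i(b)=b$. The triangle inequality yields $\|\sigma_i^{-1}(V_i')\|_{L^q}\le b$. Therefore
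\[
\EE\big[(V')^q\big]\le\sum_i\EE\big[\sigma_i^{-1}(V_i')^q\big]\le Nb^q,
\]
which is \eqref{eq:comp}.

Part (i) follows at once. For (ii), $V'\le\max\{V,\psi\}$ almost surely. By induction, $V\le\max\{V_0,\psi\}$ at all times almost surely, and \eqref{eq:low} gives \eqref{eq:sure}.

For (iii), note that $\Gamma\in\Ki$ lies below the identity and has no positive fixed point. Its iterates $\Gamma^k(1)$ thus tend to $0$ as $k\to\infty$ and to $\infty$ as $k\to-\infty$. So the intervals $(\Gamma^{k+1}(1),\Gamma^k(1)]$, $k\in\mathbb Z$, partition $(0,\infty)$. Let $\phi$ be the increasing affine map of $(\Gamma(1),1]$ onto $(1/2,1]$. Extend it by $\phi\circ\Gamma=\phi/2$ and $\phi(0)=0$. It maps the $k$th interval increasingly onto $(2^{-k-1},2^{-k}]$, so $\phi\in\Ki$. Finally, $\phi(V')\le\max\{\phi(V)/2,\phi(\psi)\}$ almost surely, and \eqref{eq:low} holds for $\phi\circ V$ with $\phi\circ\alpha$.
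\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dw}]
Inequality \eqref{eq:low} follows from $V\ge V_p(x,\hat x)\ge\underline\alpha_p(\|x-\hat x\|)$. For every move in \eqref{eq:moves} and every value of the noise,
\begin{equation}\label{eq:key}
V'\le\bar\kappa_p^{-(l+1)/\epsilon}\,V_p(x',\hat x').
\end{equation}
Without a switch this holds because $l'\le l+1$. At a switch it holds because $l'=0$, $l+1=k_d$ and $V_{p'}\le\mu V_p\le\bar\kappa_p^{-k_d/\epsilon}V_p$. Take $L^q$ norms in \eqref{eq:key}, and use \eqref{eq:mode} and $l+1\le k_d$:
\[
\|V'\|_{L^q}\le\frac{\bar\kappa}{\kappa}\,\kappa V+\frac1{K_1}\,\rho(\|w-\hat w\|)+\frac1{K_2}\,\psi .
\]
The three fractions sum to at most $1$, so \eqref{eq:step} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
By \eqref{eq:tri}, $V_p(x',\hat x')\le V_p(x',f_p(\hat x,\hat w,\varsigma))+\gamma_p(\bar\delta)$. Hence \eqref{eq:iss} gives \eqref{eq:mode} with $c_p=\gamma_p(\bar\delta)$, and Lemma~\ref{lem:dw} applies.
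\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lmi}]
Fix $p$ and write $|z|^2=z^TM_pz$. Put $e=x-\hat x$ and $u=\varphi_p(F_px)-\varphi_p(F_p\hat x)$. The slope restriction gives $uF_pe\ge u^2/\bar a_p$. Evaluating \eqref{eq:lmi} at $[e;u]$ therefore gives, for $g=A_pe+E_pu$,
\[
(1+\pi_p)|g|^2\le|g|^2+2\pi_p\big(|A_pe|^2+|E_pu|^2\big)\le\bar\kappa_p|e|^2 .
\]
The noise cancels in the difference of the two updates, so $x'-\hat x'=g+D_p(w-\hat w)+r$, where the quantization error satisfies $\|r\|\le\bar\delta$. Using $|g+z|^2\le(1+\pi_p)|g|^2+(1+1/\pi_p)|z|^2$, we obtain, for every value of the noise,
\[
|x'-\hat x'|^2\le\bar\kappa_p|e|^2+2\Big(1+\frac1{\pi_p}\Big)\Big(\bar p\,\|M_p^{1/2}D_p\|_2^2\,\|w-\hat w\|^2+n\|M_p\|_2\,\bar\delta^2\Big).
\]
This is \eqref{eq:mode} with $q=\infty$, and Lemma~\ref{lem:dw} applies.
\end{proof}

\end{document}
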